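\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}

\title{Data-Driven Two-Sided Moment Matching for Nonlinear Systems:\\
the Asymptotically Optimal Order for Slow Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop two-sided moment matching for smooth contractive nonlinear systems with $m$ inputs and $p$ outputs, and we estimate the required mappings from input-output data. We then ask how many states are needed to reproduce the output with error $O(\eps^k)$ for all inputs that vary at rate $\eps$ near an operating point. For almost every system of large order, two-sided matching gives a stable model with $\theta k+O(1)$ states, where $\theta=\max\{m/2,\;mp/(m+p-1)\}$. No smaller constant works for almost every system, even if all smooth time-invariant models with exponentially stable equilibria are allowed. For linear systems the corresponding constant is $mp/(m+p-1)$. Thus nonlinearity raises the constant exactly when $m\ge p+2$.
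\end{abstract}

\section{Introduction}

A reduced-order model should be small, stable, and accurate for the inputs of interest. Moment matching asks the model to reproduce the steady-state response of the system to a signal generator \cite{Antoulas,Astolfi}. This \emph{direct} interconnection makes sense for nonlinear systems, and its moment can be estimated from data \cite{SA}. It leaves one mapping of the model free.

For linear systems this freedom can be spent on a second set of moments, observed by a filter at the output in the \emph{swapped} interconnection \cite{Ionescu}. Mao and Scarciotti \cite{MS} showed how to obtain the resulting \emph{two-sided} model from time-domain measurements. They assume that a matrix $\Upsilon\Pi$ is invertible, and their model need not be stable. They name nonlinear systems as a prospect for the time-domain approach, and note that the nonlinear Loewner framework of \cite{Simard} has no complete data-driven version. Three questions follow. Which nonlinear swapped moment can be measured? How many states does matching it save? Does the saving survive if the model must be stable?

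We answer these questions for slowly varying inputs. A model has \emph{accuracy $k$} if its steady-state error is $O(\eps^k)$ for every input that stays in a fixed operating range and varies at rate $\eps$. For a linear system this means matching $k$ moments at zero. For a nonlinear system it also means matching all products of input derivatives of total order less than $k$. The direct interconnection guarantees accuracy $k$ with $mk$ states.

We define the swapped moment through the adjoint equation along the forced steady state of a smooth contractive system. Under a rank condition and a stability condition on the linearizations, the orders of accuracy contributed by the generator and by the filter add, up to a doubling (Theorem~\ref{thm:acc}). The model can be estimated from one input-output experiment with small measurement noise (Theorem~\ref{thm:data}).

Our main result, Theorem~\ref{thm:main}, shows that both conditions can generically be met and that the method is then asymptotically optimal. Near an operating point, the least order that suffices for almost every system of large order is
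\begin{equation}\label{eq:theta}
\theta k+O(\sqrt k),\qquad \theta=\max\Big\{\frac m2,\ \frac{mp}{m+p-1}\Big\}.
\end{equation}
The lower bound holds against all smooth time-invariant models with exponentially stable equilibria. The term $m/2$ is forced by the quadratic part of the response. The other term is forced by stability, and it is the sharp constant for linear systems. For square systems the order is reduced by the factor $2-1/m$ with respect to $mk$. In particular, with one input no saving is guaranteed, although for $m\le p$ the smaller order $mpk/(m+p)$ is attained on a nonempty open set of systems. All error bounds are asymptotic in $\eps$, and we do not track how their constants grow with $k$.

We mention the closest earlier work. Nonlinear swapped and two-sided constructions were given in \cite{IA,Simard}, and two-sided projections for quadratic-bilinear systems in \cite{BB}. They use the equations of the system and, to our knowledge, come with no optimality result for the order. The recent papers \cite{Padhi,Park} concern the direct interconnection. Our adjoint equation is a nonlinear counterpart of the time-varying Sylvester equations in \cite{Niu}, and projecting a forcing along adjoint directions is familiar in centre manifold theory \cite{CoxRoberts}. The proof of \eqref{eq:theta} uses the parametrization of rational interpolants \cite{ABKW}, the pole placement theorem of Rosenthal and Wang \cite{RW}, and quadratic differential forms \cite{WT}. The lower bound due to stability adapts the scaling argument of Byrnes and Anderson \cite{BA} and the nondegeneracy idea of Rosenthal \cite{Rosenthal}.

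Section~\ref{sec:prelim} recalls the direct interconnection and defines accuracy. Section~\ref{sec:two} constructs the two-sided model and estimates it from data. Section~\ref{sec:opt} determines the optimal order, and Section~\ref{sec:ex} gives examples.

\textbf{Notation.} $\CC_0$ is the imaginary axis, $\sigma(A)$ is the spectrum of $A$, and $a_+=\max\{a,0\}$. The symbol $\col$ stacks blocks, and $\mathbf e_j$ is a coordinate vector. Smooth means $C^\infty$, and $c$ is a constant that may change between occurrences. A property is \emph{generic} if it holds outside a proper algebraic subset. A square polynomial matrix is \emph{monic} if its leading coefficient is $I$, and \emph{Hurwitz} if its determinant is.

\section{Preliminaries}\label{sec:prelim}

\subsection{Moment Matching via the Direct Interconnection}

Consider the smooth system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x),
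\end{equation}
with $x(t)\in\RR^n$, $u(t)\in\RR^m$ and $y(t)\in\RR^p$. The two-sided interconnection adds a generator and a filter,
\begin{equation}\label{eq:gen}
\dot\omega=S\omega,\quad u=\ell(\omega),\qquad\qquad \dot\varpi=Q\varpi+Ry,
\end{equation}
with $\omega(t)\in\RR^\nu$ and $\varpi(t)\in\RR^\rho$.

\begin{assumption}\label{as:sys}
There are compact convex sets $\mathcal X$ and $\mathcal U$ such that $\mathcal X$ is forward invariant for inputs with values in $\mathcal U$. In suitable linear coordinates, $f_x+f_x^\top\preceq-2\lambda I$ on $\mathcal X\times\mathcal U$ for some $\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:gen}
$\sigma(S)\cup\sigma(Q)\subset\CC_0$. The mapping $\ell$ is smooth, has bounded derivatives of every order, and takes values in a compact subset of the interior of $\mathcal U$.
\end{assumption}

These assumptions are in force throughout. Assumption~\ref{as:sys} is Demidovich's contraction condition \cite{Pavlov}. It holds near every equilibrium with Hurwitz linearization. The matrices $S$ and $Q$ may have Jordan blocks and common eigenvalues.

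\begin{lemma}\label{lem:pi}
There is a smooth $\pi:\RR^\nu\to\mathcal X$, with bounded derivatives of every order, such that
\begin{equation}\label{eq:pi}
\Pi(\omega)S\omega=f(\pi(\omega),\ell(\omega)),\qquad \Pi:=\partial\pi/\partial\omega .
\end{equation}
\end{lemma}

\begin{proof}
Let $x_T(t,\omega)$ be the response to $\ell(e^{St}\omega)$ from a fixed point of $\mathcal X$ at time $-T$. By contraction, $x_T(0,\omega)$ converges uniformly to a limit $\pi(\omega)$ as $T\to\infty$, and $t\mapsto\pi(e^{St}\omega)$ is a trajectory.

Each $\omega$-derivative of $x_T$ solves the variational equation, whose transition matrix decays at rate $\lambda$. The forcing is bounded by a polynomial in $|t|$ and in the lower derivatives. By induction, each derivative is bounded by a polynomial in $|t|$, independently of $T$ and $\omega$. The Arzel\`a--Ascoli theorem gives the claim.
\end{proof}

The mapping $H=h\circ\pi$ is the moment of \cite{Astolfi}. It is matched by the family
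\begin{equation}\label{eq:rom}
\dot\xi=S\xi+G(\xi)\big(u-\ell(\xi)\big),\qquad \psi=H(\xi),
\end{equation}
in which the $\nu\times m$ mapping $G$ is free.

\subsection{Slow Inputs and Accuracy}

Let $J$ be a compact box with nonempty interior, contained in the interior of $\mathcal U$. A \emph{model} is any smooth system $\dot\xi=\hat f(\xi,u)$, $\psi=\hat h(\xi)$. It is \emph{stable on $J$} if it has a smooth branch of equilibria $\bar\xi(v)$, $v\in J$, with Hurwitz linearizations. System \eqref{eq:sys} has such a branch $\bar x(v)$. Fix $k\ge1$. An input is \emph{$\eps$-slow} if $u(t)\in J$ and $|u^{(j)}(t)|\le\eps^j$ for $1\le j\le k$ and $t\ge0$.

\begin{definition}\label{def:acc}
A model has \emph{accuracy $k$ on $J$} if it is stable on $J$ and there is $c$ such that
\[
\limsup_{t\to\infty}|y(t)-\psi(t)|\le c\,\eps^k
\]
for all small $\eps$ and all $\eps$-slow inputs, when $x(0)=\bar x(u(0))$ and $\xi(0)=\bar\xi(u(0))$.
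\end{definition}

Accuracy can be tested with the classical slow expansion \cite{KKO}. Let the symbol $u_j$ stand for $u^{(j)}$, and give its entries weight $j$. Let $\cA$ be the ring of formal series $\sum_{j\ge0}a_j$, where $a_j$ is a polynomial of weight $j$ in $u_1,u_2,\dots$ with coefficients smooth in $u_0\in J$. Let $\cA_j$ be the ideal of series with no terms of weight less than $j$. The derivation $D$ defined by $Du_j=u_{j+1}$ maps $\cA_j$ into $\cA_{j+1}$. Smooth mappings act on series by Taylor expansion about the part of weight zero, and the chain rule holds.

\begin{lemma}\label{lem:slow}
Statements (a) and (b) hold for \eqref{eq:sys} and for every model stable on $J$.
\begin{itemize}
\item[(a)] There is a unique series $X$ with $X_0=\bar x(u_0)$ and $DX=f(X,u_0)$. Set $Y=h(X)$. For a model, denote these series by $\Xi$ and $\Psi$.
\item[(b)] Add a perturbation of norm at most $b$ to the state equation, and let $x(0)=\bar x(u(0))$. For small $\eps$ and $b$ and every $\eps$-slow input, $x$ stays within $O(\eps+b)$ of $\bar x(u)$. Moreover $\limsup|y-Y^{<k}|\le c(\eps^k+b)$, where $Y^{<k}$ is the part of $Y$ of weight less than $k$, evaluated along $u$.
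\item[(c)] A model stable on $J$ has accuracy $k$ if and only if $Y-\Psi\in\cA_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bar A(v)=f_x(\bar x(v),v)$. The part of weight $j$ of the equation expresses $\bar AX_j$ through $X_0,\dots,X_{j-1}$, and $\bar A$ is invertible.

(b) Along $u$, the truncation $X^{<k}$ is within $O(\eps)$ of $\bar x(u)$ and solves the state equation up to $O(\eps^k)$. Let $z=x-X^{<k}$, and let $\Lambda(v)$ solve $\Lambda\bar A+\bar A^\top\Lambda=-I$. While $z$ is small,
\[
\tfrac{d}{dt}\big(z^\top\Lambda(u)z\big)\le-|z|^2+c(\eps+|z|)|z|^2+c(\eps^k+b)|z| .
\]
Since $z(0)=O(\eps)$, the claim follows.

(c) Sufficiency follows from (b). Conversely, suppose that the lowest nonzero part of $Y-\Psi$ has weight $j<k$. Choose a smooth periodic $w$, with values in $J$, along which this part does not vanish identically. Rescale time so that the first $k$ derivatives of $w$ are bounded by $1$. By (b), the input $w(\eps t)$ produces an error of exact order $\eps^j$.
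\end{proof}

\section{Data-Driven Nonlinear Moment Matching via the Two-Sided Interconnection}\label{sec:two}

Let $A(\omega)$, $B(\omega)$ and $C(\omega)$ be the values of $f_x$, $f_u$ and $h_x$ at $(\pi(\omega),\ell(\omega))$. Let $\mathcal T_\omega(t)$ be the transition matrix of $A(e^{St}\omega)$ from time $0$, and define
\[
\Upsilon(\omega)=\int_0^\infty e^{-Qt}R\,C(e^{St}\omega)\,\mathcal T_\omega(t)\,dt .
\]
As in Lemma~\ref{lem:pi}, every $\omega$-derivative of the integrand is bounded by a polynomial times $e^{-\lambda t}$. Hence $\Upsilon$ is smooth and bounded, with bounded derivatives. Differentiating $e^{-Qt}\Upsilon(e^{St}\omega)\mathcal T_\omega(t)$ at $t=0$ gives
\begin{equation}\label{eq:ups}
Q\Upsilon=\Upsilon A+RC+\mathcal L_S\Upsilon ,
\end{equation}
where $\mathcal L_S$ is the derivative along $S\omega$. We call $\Upsilon B$ the \emph{swapped moment}. For a linear system $\Upsilon$ is constant, and \eqref{eq:ups} is the Sylvester equation used in \cite{Ionescu,MS}. Both the error analysis and the estimation rest on the following identity.

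\begin{lemma}\label{lem:id}
Let $x$ solve \eqref{eq:sys} in $\mathcal X$ with input in $\mathcal U$, and let $\dot\xi=S\xi+w$ for some signal $w$. Set $z=x-\pi(\xi)$ and $e=u-\ell(\xi)$. With all mappings evaluated at $\xi$,
\begin{gather}
|z(t)|\le e^{-\lambda t}|z(0)|+c\int_0^te^{-\lambda(t-\tau)}\big(|e(\tau)|+|w(\tau)|\big)\,d\tau,\label{eq:z}\\
\tfrac{d}{dt}(\Upsilon z)=Q\Upsilon z-R(y-H)+\Upsilon Be-\Upsilon\Pi w+O\big(|z|^2+|e|^2+|z||w|\big).\label{eq:id}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:pi},
\begin{equation}\label{eq:zdot}
\dot z=f(\pi+z,\ell+e)-f(\pi,\ell)-\Pi w .
\end{equation}
Contraction gives \eqref{eq:z}. Up to quadratic terms, $\dot z=Az+Be-\Pi w$ and $y-H=Cz$. Also $\frac d{dt}\Upsilon(\xi)=\mathcal L_S\Upsilon+O(|w|)$. Substituting \eqref{eq:ups} gives \eqref{eq:id}.
\end{proof}

In \eqref{eq:rom} we have $w=Ge$. We call \eqref{eq:rom} a \emph{two-sided model} if
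\begin{equation}\label{eq:two}
\Upsilon\Pi\,G=\Upsilon B,
\end{equation}
so that the two forcing terms in \eqref{eq:id} cancel. Where $\Upsilon\Pi$ has full row rank, a solution is
\begin{equation}\label{eq:G}
G=\bar G+(\Upsilon\Pi)^{\dagger}(\Upsilon B-\Upsilon\Pi\bar G).
\end{equation}
Here $\dagger$ is the pseudoinverse and $\bar G$ is any constant matrix, which plays no role if $\Upsilon\Pi$ is square.

\begin{remark}
Suppose that $x(0)=\pi(\xi(0))$, that $\xi$ stays in a compact set on which $G$ is continuous and \eqref{eq:two} holds, and that $e\in L_2$. If $lQ=s_0l$, then Lemma~\ref{lem:id} gives
\[
\limsup_{T\to\infty}\Big|\int_0^Te^{-s_0t}\,lR(y-\psi)\,dt\Big|\le c\|e\|_{L_2}^2 .
\]
Thus, at the frequencies of the filter, the error is quadratic in the departure of the input from the generator. This covers sinusoidal generators and filters such as those of \cite{MS}.
\end{remark}

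\subsection{Accuracy of the Two-Sided Model}

For slow inputs we take a polynomial generator and a chain of integrators,
\begin{equation}\label{eq:chain}
\dot\omega_j=\omega_{j+1}\ \ (0\le j<\kappa,\ \omega_\kappa=0),\qquad
\dot\varpi_0=y,\quad\dot\varpi_i=\varpi_{i-1}\ \ (0<i<\mu),
\end{equation}
with $\omega_j\in\RR^m$ and $\varpi_i\in\RR^p$. Thus $\nu=m\kappa$ and $\rho=p\mu$. If $\mu=0$ there is no filter. Write $L\omega=\omega_0$, and let $\ell$ be a smooth saturation of $\omega_0$ that equals $\omega_0$ near $J$.

At the rest point $\bar\omega(v)=\col(v,0,\dots,0)$ we have $\pi=\bar x(v)$. There \eqref{eq:pi} and \eqref{eq:ups} give $\Pi S=A\Pi+BL$ and $Q\Upsilon=\Upsilon A+RC$. The blocks of $\Pi$ and $\Upsilon$ are therefore $-A^{-j-1}B$ and $-CA^{-i-1}$. Expand the transfer function of the linearization at $v$ as $W(s)=\sum_jM_js^j$, where $M_j=-CA^{-j-1}B$. Then, at $\bar\omega(v)$,
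\begin{equation}\label{eq:hankel}
\Upsilon B=\col(M_0,\dots,M_{\mu-1}),\qquad -\Upsilon\Pi=\cM_{\mu,\kappa}:=[M_{i+j+1}]_{0\le i<\mu,\;0\le j<\kappa}.
\end{equation}
So the next assumption involves only the linearizations.

\begin{assumption}\label{as:lin}
For every $v\in J$, the matrix $\cM_{\mu,\kappa}(v)$ has full row rank and $S-G(\bar\omega(v))L$ is Hurwitz, with $G$ given by \eqref{eq:G}.
\end{assumption}

\begin{theorem}\label{thm:acc}
Consider \eqref{eq:chain} with $0\le\mu\le\kappa$, and suppose Assumptions~\ref{as:sys}--\ref{as:lin} hold. Then the model \eqref{eq:rom}, \eqref{eq:G}, of order $m\kappa$, has accuracy $\kappa+\mu$ on $J$.
\end{theorem}

\begin{proof}
The model is smooth near $\bar\omega(J)$ and stable on $J$. Let $\Xi_j$ and $G_j$ denote the blocks of $\Xi$ and $G(\Xi)$. Set $E=u_0-\Xi_0$ and $Z=X-\pi(\Xi)$. Both lie in $\cA_1$.

From $D\Xi_j=\Xi_{j+1}+G_jE$, with $\Xi_\kappa=0$, we get
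\[
u_\kappa=D^\kappa E+\sum_{j<\kappa}D^{\kappa-1-j}(G_jE).
\]
The block $G_{\kappa-1}$ is invertible because $S-GL$ is. Hence $E\in\cA_i$ with $i<\kappa$ implies $E\in\cA_{i+1}$, and so $E\in\cA_\kappa$. If $Z\in\cA_i$ with $1\le i<\kappa$, then \eqref{eq:zdot} gives $AZ\in\cA_{i+1}$. Therefore $Z\in\cA_\kappa$ as well. This settles the case $\mu=0$.

Let $\Theta=\Upsilon(\Xi)Z\in\cA_\kappa$. The computation leading to \eqref{eq:id} is valid in $\cA$, and its remainder lies in $\cA_{2\kappa}$. By \eqref{eq:two}, modulo $\cA_{2\kappa}$,
\[
D\Theta_0\equiv\Psi-Y,\qquad D\Theta_i\equiv\Theta_{i-1}\quad(0<i<\mu).
\]
Thus $\Psi-Y\equiv D^\mu\Theta_{\mu-1}\in\cA_{\kappa+\mu}$. Since $\kappa+\mu\le2\kappa$, Lemma~\ref{lem:slow}(c) applies.
\end{proof}

\subsection{Estimation from Noisy Input-Output Data}

The model needs only $H$, $\Upsilon B$ and $\Upsilon\Pi$. Algorithm~\ref{alg} measures $\Upsilon\Pi$ by resetting the generator, and $\Upsilon B$ by adding a short pulse to the input. Each run may start anywhere in $\mathcal X$, so all runs can be concatenated into one experiment.

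\begin{algorithm}[ht]
\caption{Estimation of $H$, $\Upsilon\Pi$ and $\Upsilon B$ at a design point $\omega$.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\omega$, a horizon $T\ge1$, and a small step $\delta>0$. Write $u^\omega(t)=\ell(e^{St}\omega)$.
\State Each run lasts from $-T$ to $T$. Set $\varpi(0)=0$ and record $\zeta=e^{-QT}\varpi(T)$.
\State Apply $u^\omega$. Record $\zeta^0$, and let $\widetilde H$ be the measured value of $y(0)$.
\For{$j=1,\dots,\nu$}
\State Apply $u^{\omega+\delta\mathbf e_j}$ for $t<0$ and $u^\omega$ for $t\ge0$. Set $\widetilde{\Upsilon\Pi}\,\mathbf e_j=(\zeta-\zeta^0)/\delta$.
\EndFor
\For{$i=1,\dots,m$}
\State Apply $u^\omega$, adding $\delta\mathbf e_i$ during $[0,\delta]$. Set $\widetilde{\Upsilon B}\,\mathbf e_i=(\zeta-\zeta^0)/\delta^2$.
\EndFor
\State \textbf{Return:} $\widetilde H$, $\widetilde{\Upsilon\Pi}$, $\widetilde{\Upsilon B}$.
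\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:data}
Suppose Assumptions~\ref{as:sys} and \ref{as:gen} hold, and $y$ is measured with error at most $\eta$.
\begin{itemize}
\item[(a)] Uniformly for $\omega$ in a compact set, the three estimates of Algorithm~\ref{alg} have error at most $cb$, where
\[
b=\delta+\delta^{-2}(1+T)^\rho\big(e^{-\lambda T}+\eta\big).
\]
\item[(b)] In the setting of Theorem~\ref{thm:acc}, let $k=\kappa+\mu$ and fix $d\ge1$. Cover a sufficiently small fixed neighbourhood of $\bar\omega(J)$ by a grid of cubes of side $\Delta$. Estimate $H$ and \eqref{eq:G} at the equispaced tensor nodes of degree $d$, and interpolate on each cube. If $\eps$, $b$ and $\Delta$ are small, the resulting model \eqref{eq:rom}, started at $\bar\omega(u(0))$, satisfies
\[
\limsup_{t\to\infty}|y-\psi|\le c\,(\eps^k+b+\Delta^{d+1})
\]
for every $\eps$-slow input.
\end{itemize}
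\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:id} on $[0,T]$ with $\xi=e^{St}\omega$ and $w=0$. Without noise,
\begin{align*}
\zeta={}&\int_0^Te^{-Qt}RH(e^{St}\omega)\,dt+\Upsilon(\omega)z(0)-e^{-QT}\Upsilon(e^{ST}\omega)z(T)\\
&+\int_0^Te^{-Qt}\big(\Upsilon Be+O(|z|^2+|e|^2)\big)\,dt .
\end{align*}
The first term is the same in all runs. Since $\|e^{-Qt}\|\le c(1+t)^{\rho-1}$, the terminal term, the noise and the unknown state at time $-T$ together contribute at most $c(1+T)^\rho(e^{-\lambda T}+\eta)$.

Apart from these contributions, the first run has $z=0$ and $e=0$. A reset run has $e=0$ and $z(0)=\delta\Pi\mathbf e_j+O(\delta^2)$, so by \eqref{eq:z} its last integral is $O(\delta^2)$. A pulse run has $z(0)=0$ and $|z(t)|\le c\delta^2e^{-\lambda t}$, so its last integral is $\delta^2\Upsilon B\mathbf e_i+O(\delta^3)$. Subtracting and dividing gives the claim. Also $|\widetilde H-H|\le ce^{-\lambda T}+\eta$.

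(b) Formula \eqref{eq:G} is locally Lipschitz at matrices of full row rank. Hence the interpolants differ from $G$ and $H$ by at most $c(b+\Delta^{d+1})$. Apply Lemma~\ref{lem:slow}(b) to the exact model, and then Theorem~\ref{thm:acc}.
\end{proof}

\begin{remark}
Take $\delta=\Delta^{d+1}=\eps^k$ and $T=(3k+1)\lambda^{-1}\log(1/\eps)$. If $\eta\le\eps^{3k+1}$, the error is $O(\eps^k)$. For any $\alpha>0$, a sufficiently large $d$ makes the total duration $O(\eps^{-\alpha})$. The number of runs does not involve $n$. We have not optimized the noise requirement.
\end{remark}

\section{The Optimal Order of a Stable Model}\label{sec:opt}

Fix an operating point in the interior of $\mathcal U$, and translate it to $v=0$. Let $\nu^*(k)$ be the least order of a model that has accuracy $k$ on some box around $0$. Since $\nu^*$ is nondecreasing, we consider only multiples of $m+p$, and write
\[
k=(m+p)r,\qquad\kappa_0=pr,\qquad\mu_0=mr,\qquad n_0=mpr .
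\]

Expand $Y$ in powers of $u_0,u_1,\dots$, and discard terms of weight at least $k$. The linear part is $Y^{(1)}=\sum_{j<k}M_j(0)u_j$. Denote the quadratic part by $Y^{(2)}$. We call $(Y^{(1)},Y^{(2)})$ the \emph{coefficients} of the system. They range over a finite-dimensional space that does not depend on $n$. By Lemma~\ref{lem:slow}(c), every model of accuracy $k$ has the same coefficients as the system.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:sys} holds. Let $k$ be a multiple of $m+p$, and let $\theta$ be given by \eqref{eq:theta}.
\begin{itemize}
\item[(i)] For generic coefficients, there is a two-sided model of order at most $\theta k+2m$ that satisfies Assumption~\ref{as:lin} and has accuracy $k$ on a box around $0$.
\item[(ii)] For generic coefficients, $\nu^*(k)\ge\frac m2\big(k-1-\sqrt{2k+3}\big)$.
\item[(iii)] On a nonempty open set of coefficients, $\nu^*(k)\ge\frac{mp}{m+p-1}k-3m$.
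\item[(iv)] For generic coefficients, $\nu^*(k)\ge\frac{mp}{m+p}k$. If $m\le p$, equality holds on a nonempty open set of coefficients.
\end{itemize}
Consequently, for fixed $m$ and $p$, the least order that suffices for almost every system of order $n\ge mk$ is $\theta k+O(\sqrt k)$. If $m>p$, almost every such system has $\nu^*(k)=mk/2+O(\sqrt k)$.
\end{theorem}

Here ``almost every'' refers to the first and second derivatives of $f$ and $h$ at the equilibrium. The higher derivatives are arbitrary. We prove the theorem after four lemmas.

We use standard facts on polynomial matrices \cite{Forney,Kailath}. A \emph{minimal basis} is a column reduced matrix $K$ with full column rank at every $s\in\CC$. Every rational subspace has one. Its maximal minors are coprime, and their largest degree is the sum of its column degrees $d_a$, which we call the \emph{degree} of $K$. Its left kernel has a minimal basis of the same degree. Every polynomial vector in its span is $Kw$ with $w$ polynomial, and $\deg Kw=\max_a(d_a+\deg w_a)$. This last degree formula holds for every column reduced matrix.

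\subsection{Enforcing Stability}

Associate with $G=\col(G_0,\dots,G_{\kappa-1})$ the monic matrix $\chi(s)=s^\kappa I+\sum_jG_js^{\kappa-1-j}$. Then $\det\chi=\det(sI-S+GL)$. By \eqref{eq:hankel}, for $\mu=k-\kappa$, condition \eqref{eq:two} at $\bar\omega(0)$ says that
\begin{equation}\label{eq:pade}
W\chi\equiv N\pmod{s^k}\quad\text{for some $N$ with }\deg N<\kappa .
\end{equation}

Let $S,L,Q,R$ now have the sizes given by $\kappa_0$ and $\mu_0$. If the square matrix $\cM=\cM_{\mu_0,\kappa_0}$ is invertible, define
\[
G^0=-\cM^{-1}\col(M_0,\dots,M_{\mu_0-1}),\qquad F=\cM^{-1}R .
\]
Let $\chi_0$ be the monic matrix associated with $G^0$, and let $\chi_1=\sum_jF_js^{\kappa_0-1-j}$. Let $N_i$ be the remainder of $W\chi_i$ modulo $s^k$. By these definitions,
\[
\Sigma=\begin{bmatrix}\chi_0&\chi_1\\N_0&N_1\end{bmatrix}
\]
is monic of degree $\kappa_0$. Part (a) below is the known parametrization of interpolants \cite{ABKW}.

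\begin{lemma}\label{lem:param}
\begin{itemize}
\item[(a)] If $\cM$ is invertible, polynomial matrices $\chi$ and $N$ satisfy $W\chi\equiv N\pmod{s^k}$ if and only if $\col(\chi,N)=\Sigma K$ with $K$ polynomial.
\item[(b)] The matrix $\cM$ is generically invertible, and a generic pair $(G^0,F)$ arises from some $M_0,\dots,M_{k-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Sufficiency is clear. Conversely, divide $\col(\chi,N)$ by $\Sigma$. The remainder has degree less than $\kappa_0$ and satisfies the same congruence. The coefficients of its upper block lie in $\ker\cM$, so the remainder is zero.

(b) Let $A_0=S-G^0L$. The triple $(A_0,F,L)$ is in block observer form, and a generic triple of its size is similar to one of this form. Hence $[F,A_0F,\dots,A_0^{\mu_0-1}F]$ is invertible for generic $(G^0,F)$. The block controller form then provides an invertible $\cM$ and a matrix $C_0$ with $\cM F=R$ and $\cM A_0=Q\cM+RC_0$. Thus
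\[
\cM S-Q\cM=\cM G^0L+RC_0 .
\]
The blocks $(i,j)$ with $i,j\ge1$ show that $\cM$ is block Hankel, which defines $M_1,\dots,M_{k-1}$. The blocks $(i,0)$ with $i\ge1$ give $(\cM G^0)_i=-M_i$. Set $M_0=-(\cM G^0)_0$.
\end{proof}

The map from $(M_j)$ to $(G^0,F)$ is rational. By (b), generic properties and nonempty open sets pull back under it. We need the following case of a published result.

\begin{theorem}[\cite{RW}]\label{thm:RW}
Let $q$ be a multiple of $m$ with $q(m+p-1)+mp>n_0$. For a generic real strictly proper linear system with $n_0$ states, $p$ inputs and $m$ outputs, the closed-loop poles can be assigned arbitrarily by a real proper compensator with $q$ states.
\end{theorem}

\begin{lemma}\label{lem:stab}
For generic $M_0,\dots,M_{k-1}$ and every $\kappa\ge\lceil pk/(m+p-1)\rceil+1$, there is a real monic Hurwitz $\chi$ of degree $\kappa$ that satisfies \eqref{eq:pade}.
\end{lemma}

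\begin{proof}
Let $d=\lceil\kappa_0/(m+p-1)\rceil$, so that $\kappa_0+d=\lceil pk/(m+p-1)\rceil$. The triple $(A_0,F,L)$ has transfer function $\chi_0^{-1}\chi_1$. Stabilizability is invariant under similarity. By Lemma~\ref{lem:param}(b) and Theorem~\ref{thm:RW}, this triple is therefore generically stabilized by a compensator with $md$ states.

After a small perturbation, the compensator has a block controller form. It then equals $-\beta\alpha^{-1}$, with $\alpha$ monic of degree $d$ and $\deg\beta\le d$. Closed-loop stability means that the monic matrix $\chi_0\alpha+\chi_1\beta$ is Hurwitz. For $\tau>0$ let
\[
\chi=s\chi_0\alpha+\tau^{-1}(\chi_0\alpha+\chi_1\beta).
\]
This matrix is monic of degree $\kappa_0+d+1$. It satisfies \eqref{eq:pade}, because $\deg N_0<\kappa_0$ and $\deg N_1=\kappa_0$.

As $\tau\to0$, exactly $m(\kappa_0+d)$ roots of $\det\chi$ tend to the closed-loop poles. The other $m$ roots are asymptotic to $-1/\tau$, since $\tau^{\kappa_0+d+1}\chi(s/\tau)\to s^{\kappa_0+d}(s+1)I$. So $\chi$ is Hurwitz for small $\tau$. For larger $\kappa$, multiply by a power of $s+1$.
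\end{proof}

\subsection{The Lower Bound due to Nonlinearity}

The next lemma shows that, once the linear dynamics of a small model are fixed, its quadratic response is confined to a subspace. The codimension of this subspace grows faster than the number of linear parameters.

\begin{lemma}\label{lem:quad}
If $g:=k-1-2\nu/m>\sqrt{2k+3}$, then the quadratic parts $\Psi^{(2)}$ of all stable models of order $\nu$ lie in a proper algebraic subset.
\end{lemma}

\begin{proof}
It suffices to consider one output. Let $(\hat A,\hat B,\hat C)$ be the linearization of the model. Take a right coprime fraction $(sI-\hat A)^{-1}\hat B=\Lambda(s)\chi(s)^{-1}$, where $\chi$ is column reduced with column degrees $\kappa_1,\dots,\kappa_m$. Then $\sum_a\kappa_a\le\nu$, column $a$ of $\Lambda$ has degree less than $\kappa_a$, and $\chi(0)$ is invertible.

Put $z=\chi(D)^{-1}u_0$. The linear part of $\Xi$ is $\Xi^{(1)}=\Lambda(D)z$, and $u_0=\chi(D)z$. The entries of both are combinations of the $D^iz_a$ with $i\le\kappa_a$. Let $\hat f^{(2)}$ and $\hat h^{(2)}$ be the quadratic Taylor terms of $\hat f$ and $\hat h$. Solving the quadratic part of $D\Xi=\hat f(\Xi,u_0)$ gives
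\begin{equation}\label{eq:psi2}
\Psi^{(2)}=\hat h^{(2)}(\Xi^{(1)})-\sum_{j\ge0}\hat C\hat A^{-j-1}D^j\hat f^{(2)}(\Xi^{(1)},u_0).
\end{equation}

Now $D^iz$ equals $\chi(0)^{-1}u_i$ plus terms of higher weight. So, modulo weight $k$, each quadratic form has a unique expression
\[
\sum_{i+j<k}(D^iz)^\top\Phi_{ij}D^jz,\qquad\Phi_{ij}=\Phi_{ji}^\top .
\]
As in \cite{WT}, encode it by $\Phi(s_1,s_2)=\sum\Phi_{ij}s_1^is_2^j$. Then $D$ acts as multiplication by $s_1+s_2$, followed by truncation.

Change variables to $s_\pm=s_1\pm s_2$. By \eqref{eq:psi2}, the entry $(a,b)$ of the matrix encoding $\Psi^{(2)}$ has degree at most $\kappa_a+\kappa_b$ in $s_-$. Let $g_{ab}=(k-1-\kappa_a-\kappa_b)_+$. For $a<b$ this imposes $g_{ab}(g_{ab}+1)/2$ independent conditions. A diagonal entry is even in $s_-$, so it gives $\lfloor g_{aa}^2/4\rfloor$ conditions. By convexity, $\Psi^{(2)}$ lies in a subspace of codimension at least
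\[
\frac14\Big(\sum_{a,b}g_{ab}^2-m\Big)\ge\frac{m^2(g^2-1)}4>\frac{m^2(k+1)}2\ge m(\nu+m).
\]
For fixed column degrees, this subspace depends rationally on $\chi$, which has at most $m(\nu+m)$ coefficients. The union of these subspaces therefore has positive codimension. There are finitely many choices of column degrees.
\end{proof}

\subsection{The Lower Bound due to Stability}

Stability is an open condition, so a parameter count alone cannot exclude it. We first exclude the placement of all poles at one point, allowing degenerate limits. We then shrink the stability region to that point.

\begin{lemma}\label{lem:unstab}
For a nonempty open set of $M_0,\dots,M_{k-1}$, every stable linear system with these moments has order at least $\frac{mp}{m+p-1}k-3m$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} Suppose $\cM$ is invertible and a stable system of order $\nu$ has these moments. Write its transfer function as a coprime fraction $N\chi^{-1}$ with $\chi$ column reduced. Then $\col(\chi,N)$ is a minimal basis, and it equals $\Sigma K$ by Lemma~\ref{lem:param}(a). Since $\Sigma$ is monic, $K$ is an $(m+p)\times m$ minimal basis of some degree $q\le\nu-n_0$. With $P=[\chi_0,\chi_1]$, the polynomial $\det(PK)=\det\chi$ is Hurwitz of degree $n_0+q$.

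Let $\bar q$ be the largest integer with
\begin{equation}\label{eq:qbar}
(m+p-1)\bar q<n_0-2m^2-mp .
\end{equation}
Then $n_0+\bar q+1\ge\frac{mp}{m+p-1}k-3m$, so it suffices to exclude $q\le\bar q$ on an open set. We may assume $\bar q\ge0$. Note that $\bar q\le\kappa_0$.

\emph{Step 2: a dimension count.} Let $\mathcal P$ be the space of complex $m\times(m+p)$ polynomial matrices of degree at most $\kappa_0$. Call $P\in\mathcal P$ \emph{exceptional} if $\det(PK)=cs^{n_0+q}$ for some complex minimal basis $K$ of degree $q\le\bar q$ and some $c\in\CC$, possibly zero. We claim that the exceptional matrices lie in a proper algebraic subset.

Fix the column degrees $d_a$ of $K$. Set $\kappa_a=\kappa_0+d_a$ and $n_1=n_0+q=\sum_a\kappa_a$. Let $\mathcal C$ be the space of $m\times m$ polynomial matrices with column degrees at most $\kappa_a$. Its dimension is $m(n_1+m)$. The unimodular matrices $U$ with $\deg U_{ab}\le\kappa_b-\kappa_a$ form a group $\Gamma$ of dimension
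\[
\gamma=\sum_{a,b}(\kappa_b-\kappa_a+1)_+ .
\]
Let $\mathcal B$ be the set of $\chi\in\mathcal C$ with $\det\chi\in\CC s^{n_1}$. We show that
\begin{equation}\label{eq:dimB}
\dim\mathcal B\le(m-1)n_1+2m^2+\gamma .
\end{equation}

If $\chi\in\mathcal B$ and $\det\chi\ne0$, then $\chi$ is column reduced. Its column Hermite form has diagonal entries $s^{h_i}$ with $\sum_ih_i=n_1$, and the other entries of row $i$ have degree less than $h_i$. This leaves at most $(m-1)n_1$ parameters. By the degree formula, two such matrices with the same Hermite form differ by an element of $\Gamma$.

If instead $\chi$ has rank $t<m$, factor it as $\chi'\chi''$, where $\chi'$ is an $m\times t$ minimal basis with column degrees $e_i$. Then $\deg\chi''_{ib}\le\kappa_b-e_i$. Since $\chi''$ has rank $t$, there are distinct indices $a(i)$ with $e_i\le\kappa_{a(i)}$. The number of coefficients in the two factors is at most
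\[
\sum_{i,b}\big[e_i+1+(\kappa_b-e_i+1)_+\big]
\le\sum_{i,b}\big[\kappa_b+2+(\kappa_{a(i)}-\kappa_b)_+\big]
\le tn_1+2m^2+\gamma .
\]
This proves \eqref{eq:dimB}.

For fixed $K$, the linear map $P\mapsto PK$ sends $\mathcal P$ onto $\mathcal C$. Indeed, the left kernel of $K$ has a minimal basis with $p$ rows and degree $q\le\kappa_0$. So the kernel of this map has dimension $m[p(\kappa_0+1)-q]$, which equals $\dim\mathcal P-\dim\mathcal C$.

The matrix $K$ has $(m+p)(q+m)$ coefficients. By \eqref{eq:dimB}, the pairs $(P,K)$ with $PK\in\mathcal B$ form a set of dimension at most
\[
\dim\mathcal P+(m+p)(q+m)-n_1+m^2+\gamma .
\]
The group $\Gamma$ acts freely on these pairs by $K\mapsto KU$, leaving $P$ fixed. Their projection to $\mathcal P$ therefore has dimension at most
\[
\dim\mathcal P+(m+p-1)q-n_0+2m^2+mp ,
\]
which is less than $\dim\mathcal P$ by \eqref{eq:qbar}. There are finitely many choices of the $d_a$, and the claim follows.

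\emph{Step 3: compactness.} Choose a real $P_*$ that is not exceptional. We claim that for some $\delta>0$ and all $P$ near $P_*$, no minimal basis $K$ of degree $q\le\bar q$ makes $\det(PK)$ a polynomial of degree $n_0+q$ with all roots in $|s|<\delta$.

Otherwise there are such pairs $(P_j,K_j)$, with $q$ fixed, $P_j\to P_*$ and $\delta_j\to0$. Scale $K_j$ so that the vector of its maximal minors has unit coefficient norm, and pass to a limit. The limit is nonzero and satisfies the Pl\"ucker relations. It is therefore a polynomial $\phi$ times the vector of minors of a minimal basis $K$, whose degree $q'$ satisfies $q'+\deg\phi\le q$. The Cauchy--Binet formula gives $\phi\det(P_*K)=cs^{n_0+q}$. Since $\deg\det(P_*K)\le n_0+q'$, we get $\det(P_*K)\in\CC s^{n_0+q'}$. This contradicts the choice of $P_*$.

\emph{Step 4: rescaling.} The map $s\mapsto(s-\delta)/(s+\delta)$ sends the disc $|s|<\delta$ onto the open left half-plane. Substitute it into $P$ and into column $a$ of $K$, and multiply by $(s+\delta)^{\kappa_0}$ and $(s+\delta)^{d_a}$, respectively. This is a real linear automorphism of $\mathcal P$, and it preserves minimal bases and their column degrees.

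By Step 3, there is thus a nonempty open set of real $P$ for which no $K$ of degree $q\le\bar q$ makes $\det(PK)$ Hurwitz of degree $n_0+q$. This property is unchanged when $P$ is multiplied on the right by a constant invertible matrix. So it also holds on a nonempty open set of matrices with leading coefficient $[I,0]$, that is, of pairs $(G^0,F)$. Lemma~\ref{lem:param}(b) completes the proof.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\kappa=\max\{\lceil k/2\rceil,\lceil pk/(m+p-1)\rceil+1\}$, so that $m\kappa\le\theta k+2m$. If $\kappa\ge k$, use instead $\kappa=k$, $\mu=0$ and any $\bar G$ with $S-\bar GL$ Hurwitz. Otherwise set $\mu=k-\kappa$. Then $\mu\le\kappa$, $\mu\le\mu_0$ and $\kappa\ge\kappa_0$. Hence $\cM_{\mu,\kappa}$ has full row rank whenever $\cM$ is invertible.

Let $\bar G$ correspond to the matrix $\chi$ of Lemma~\ref{lem:stab}. Then \eqref{eq:G} gives $G(\bar\omega(0))=\bar G$. By continuity, Assumption~\ref{as:lin} holds on a box around $0$, and Theorem~\ref{thm:acc} applies.

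(ii) and (iii) follow from Lemmas~\ref{lem:quad} and \ref{lem:unstab}, because a model of accuracy $k$ has the same coefficients as the system and a stable linearization.

(iv) By \eqref{eq:hankel}, $\cM$ factors through the state space of any model of accuracy $k$. So $\nu^*(k)\ge n_0$ if $\cM$ is invertible. By Lemma~\ref{lem:param}(b), $\chi_0$ is Hurwitz on a nonempty open set. If $m\le p$, then $\mu_0\le\kappa_0$, and on this set Theorem~\ref{thm:acc} gives a model of order $n_0$.

For the last statements, note that the coefficients are rational functions of the first and second derivatives of $f$ and $h$. If $n\ge mk$, every value is attained. Indeed, take the state equation of \eqref{eq:rom} with $\kappa=k$ and a constant stabilizing $G$, and add decoupled stable states if needed. As in the proof of Theorem~\ref{thm:acc}, $E\in\cA_k$, so $\Xi_j\equiv u_j$ modulo $\cA_k$. An output polynomial of degree two then produces any prescribed coefficients. Thus a proper algebraic set of coefficients corresponds to a null set of systems, and a nonempty open set to a set of positive measure. The statements now follow from (i)--(iii), since $\theta=m/2$ when $m>p$.
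\end{proof}

\begin{remark}\label{rem:lin}
For a linear system, the fraction $N\chi^{-1}$ of Lemma~\ref{lem:stab} is itself a stable model of accuracy $k$, with no need for $\kappa\ge k/2$. Together with Lemma~\ref{lem:unstab}, this shows that the least order sufficient for almost every linear system of order $n\ge mk$ is $\frac{mp}{m+p-1}k+O(1)$. This constant is smaller than $\theta$ exactly when $m\ge p+2$. It never exceeds $p$, whereas $\theta\ge m/2$.
\end{remark}

\section{Examples}\label{sec:ex}

\emph{An explicit model.} Consider
\begin{gather*}
\dot x_1=u-x_1,\qquad\dot x_2=x_1-x_2,\qquad\dot x_3=x_2-x_3,\\
y=x_2+(x_1-x_2)(x_1-2x_2+x_3).
\end{gather*}
Here $Y\equiv u_0-2u_1+3u_2-4u_3+u_1u_2$ modulo $\cA_4$. Take $\kappa=\mu=2$. The proof of Theorem~\ref{thm:acc} uses \eqref{eq:pi} and \eqref{eq:ups} only near $\bar\omega(J)$, so we may omit the saturation. Then $\pi_i=\omega_0-i\omega_1$ and $H=\omega_0-2\omega_1$. The direct moment does not detect the nonlinearity, but the swapped moment does:
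\[
\Upsilon B=\begin{bmatrix}1\\-2\end{bmatrix},\qquad
\Upsilon\Pi=\begin{bmatrix}2&-3-\omega_1\\-3-\omega_1&4+3\omega_1\end{bmatrix},
\]
where the dependence on $\omega_1$ enters through $\Upsilon\Pi$. The two-sided model is
\[
\dot\xi_0=\xi_1+\frac{2-\xi_1}{1+\xi_1^2}(u-\xi_0),\qquad
\dot\xi_1=\frac{1-\xi_1}{1+\xi_1^2}(u-\xi_0),\qquad\psi=\xi_0-2\xi_1 .
\]
It has accuracy $4$ on every compact interval. Freezing the gain at $\xi_1=0$ gives the linear Pad\'e model, which misses the term $\dot u\ddot u$ and has accuracy $3$.

\emph{Gradient networks.} Let $\dot x=-\nabla V(x)+Bu$ and $y=B^\top x$, with $V$ smooth and strongly convex, as for a nonlinear RC network with $m$ ports. Assumption~\ref{as:sys} holds for every compact convex $\mathcal U$. With $\mu=\kappa$ we have $\Upsilon=\Pi^\top$ at the rest points. If $\Pi$ has full column rank there, then $S-GL=(\Pi^\top\Pi)^{-1}\Pi^\top A\Pi$ is Hurwitz, because $A=A^\top\prec0$. So $m\kappa$ states give accuracy $2\kappa$ on any box, however large, on which this rank condition holds.

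\emph{Many inputs.} Let $m=10$, $p=2$ and $k=24$. The direct interconnection uses $240$ states. For generic coefficients the two-sided model uses $120$, and no stable model with fewer than $80$ states has the same accuracy. A generic linear system needs at most $60$, by Lemma~\ref{lem:stab}.

\section*{Conclusions}

The adjoint along the forced steady state gives a nonlinear swapped moment that can be measured by resetting the generator and pulsing the input. For slow inputs near an operating point, the resulting two-sided model can generically be made stable. Its order then has the smallest leading constant that works for almost every system. For $m\le p$ the minimal order of an individual generic system lies, up to additive constants, between $mpk/(m+p)$ and $mpk/(m+p-1)$, and we have not determined it in each case. Error bounds that are uniform in $k$ also remain open.

\end{document}
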